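\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark*}{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\let\S\undefined
\let\H\undefined
\newcommand{\S}{\mathcal S}
\newcommand{\H}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PFL}{{\rm PFL}}
\newcommand{\Rdet}{R^\star_{\rm det}}
\newcommand{\First}{\operatorname{First}}
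\newcommand{\Hit}{\operatorname{Hit}}
\newcommand{\Late}{\operatorname{Late}}

\title{The Price of Wrong Witnesses in\\ Partial-Feedback Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial-feedback online learning, the learner is shown one acceptable label per round, the \emph{witness}, and is never told its loss. \citet{shao} proved that the Partial-Feedback Littlestone dimension (PFLdim) equals the deterministic minimax regret under set realizability, and asked for a theory that accounts for noise. We determine the best guarantee that PFLdim can give when $K\ge1$ of the $T$ witnesses are wrong. In ordinary classification, $K$ wrong labels raise a mistake bound $d$ to $O(d+K)$. Here, \emph{one} wrong witness can raise the regret from $1$ to $\Theta(\sqrt T)$. Over problems of PFLdim at most $d$, with $dK=o(T)$, the worst-case regret is $(2+o(1))\sqrt{dKT}$ for deterministic learners and $(\sqrt2+o(1))\sqrt{dKT}$ for randomized ones. More generally, periodic restarting is optimal, leading constant included, for every sublinear growth rate of PFLdim. A finite Helly number removes the dependence on $T$, but noise and dimension still multiply. The worst-case regret is $\Theta(kdK)$ with $k$ labels and $\Theta(p^2dK)$ with Helly number $p$, for both kinds of learner.
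\end{abstract}

\section{Introduction}

A log of solved tasks usually records one answer per task, even when many answers would have been accepted. A learner trained on the log cannot check its own answers, because disagreeing with the log is not an error. \citet{shao} formalized this as \emph{partial-feedback online learning}. Their positive results assume that every logged answer is correct. They also show that unlimited noise defeats every learner, and leave open how the regret depends jointly on the complexity of the class and the amount of noise (their Section~6). We settle the worst-case form of this question for their dimension.

\noindent\textbf{Protocol with wrong witnesses.}
A hidden subset $F$ of a class $\H\subseteq\Y^\X$ accepts the labels $F(x)=\{f(x):f\in F\}$ at an instance $x$. In each of $T$ rounds the learner receives $x_t$, predicts a label, and then sees a witness $y_t$. The prediction is a mistake if it lies outside $F(x_t)$. The sets $F(x_t)$ belong to a known family $\S(\Y)$. Our only change to the model is that $y_t\notin F(x_t)$ is allowed in up to $K$ rounds.

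\noindent\textbf{Beyond restarting?}
Suppose that some learner makes at most $d$ mistakes when $K=0$. Restarting it every $B$ rounds confines the damage of a wrong witness to one block. This gives about $dT/B+KB$ mistakes, or $2\sqrt{dKT}$ for the best $B$. The method looks wasteful, since it keeps discarding everything it has learned, and in ordinary classification $O(d+K)$ mistakes suffice. Under partial feedback it cannot be improved.

\noindent\textbf{Contributions.}
Table~\ref{tab:results} summarizes the results.
\begin{itemize}
\item \emph{(One wrong witness)} The class of functions $x\mapsto a\cdot\mathbf 1\{x\ne a\}$ has PFLdim $1$, yet one wrong witness forces regret $\Theta(\sqrt T)$. Any learner with bounded regret on its noiseless sequences suffers \emph{linear} regret from one wrong witness (Theorem~\ref{thm:one}).
\item \emph{(Restarting is optimal)} For every growth rate of PFLdim, we construct one problem on which restarting is optimal for all $T$ and $K$, up to a factor that tends to $1$ as the regret per round tends to $0$. Randomization has the effect of halving $K$ (Theorem~\ref{thm:restart}).
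\item \emph{(Tight horizon-free bounds)} With $k$ labels, noise multiplies the mistake bound by $\Theta(kK)$ in the worst case. If $\S(\Y)$ has Helly number $p$, the factor is $\Theta(p^2K)$ (Theorems~\ref{thm:upper}--\ref{thm:helly}).
\end{itemize}

\noindent\textbf{Technical Challenge.}
The usual defense against noise runs many copies of a learner and penalizes those that are seen to err. Here errors are not seen. A copy makes progress only in rounds on which it is trained, and each such round may corrupt it. To impose this conflict on \emph{every} learner, we build problems whose labels are themselves the possible training sets of a noiseless learner. Bounding the Helly number forces us to add further labels, which can aggregate arbitrarily many training sets. We control them with a covering lemma derived from an inequality of \citet{talagrand}.

\section{Related Works}

In binary classification, a class of Littlestone dimension $d$ \citep{littlestone} can be learned with $O(d+K)$ mistakes when $K$ labels are wrong \citep{cesabianchi,auerlong,filmus}. With several correct answers, \citet{raman} studied the case in which the whole acceptable set is revealed, and used the Helly number to relate deterministic and randomized learners. For a single witness, \citet{joshi} obtained $\log_2N$ mistakes when there are $N$ possible targets, together with guarantees for imperfect demonstrators. \citet{kleinberg} adapted this to noisy language generation, and \citet{cai} obtained an additive cost of corruption for linear rewards. These bounds rely on counting the targets or on linear structure. The closest works are \citet{shao} and \citet{pour}. Both characterize the noiseless deterministic mistake bound, and both give small classes with linear agnostic regret. Neither example limits the number of noisy rounds. \citet{hannekepac} develop the PAC theory.

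Several of our ingredients have precedents. The adversary in Theorem~\ref{thm:one} follows the pattern of lower bounds for apple tasting \citep{apple}. Sensitivity to a single noisy example is known for generation in the limit \citep{bai}. Algorithm~\ref{alg:vote} is an online form of subsampling and aggregation \citep{nissim}, and a product of dimension and noise also appears in targeted data poisoning \citep{poison}. The label space in Appendix~\ref{app:helly} is modeled on spaces of linked families in topology \citep{vanmill}.

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Problems of dimension $\le d$ & Deterministic & Randomized & Source\\
\midrule
Ordinary binary classification & $\Theta(d+K)$ & $\Theta(d+K)$ & known\\
Partial feedback, $k$ labels & $\Theta(kdK)$ & $\Theta(kdK)$ & Thms.~\ref{thm:upper}, \ref{thm:labels}\\
Partial feedback, Helly number $\le p$ & $\Theta(p^2dK)$ & $\Theta(p^2dK)$ & Thms.~\ref{thm:upper}, \ref{thm:helly}\\
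Partial feedback, general & $\sim2\sqrt{dKT}$ & $\sim\sqrt{2dKT}$ & Cor.~\ref{cor:rates}\\
\bottomrule
\end{tabular}
\caption{Worst-case minimax regret with $K\ge1$ wrong witnesses. The first three rows take the supremum over $T$ and assume $d,k,p\ge2$. The last row holds as $dK/T\to0$.}
\label{tab:results}
\end{table}

\section{Formal Definition}

A \emph{problem} consists of an instance space $\X$, a measurable label space $\Y$, a family $\S(\Y)$ of nonempty measurable \emph{admissible} sets, and a class $\H\subseteq\Y^\X$. We call $\S(\Y)$ \emph{unrestricted} if it contains every nonempty subset of $\Y$. Its \emph{Helly number} is the least $p$ such that every subfamily with empty intersection contains at most $p$ sets with empty intersection.

\noindent\textbf{Learners and regret.}
A learner maps $(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$ to a distribution $\pi_t$ on $\Y$. It is deterministic if every $\pi_t$ is a point mass. It may know $T$ and $K$. This is the oblivious setting of \citet{shao}: the adversary can compute $\pi_t$ but does not see samples from it.

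\begin{definition}[Regret with wrong witnesses]
\label{def:regret}
A \emph{$K$-noisy sequence} consists of a nonempty target $F\subseteq\H$ and pairs $(x_t,y_t)\in\X\times\Y$, $t\in[T]$, such that every $S_t:=F(x_t)$ is admissible and $\Lambda:=\{t:y_t\notin S_t\}$ has at most $K$ elements. For a learner $\A$, let $R_\A(T,K)$ be the supremum of $\sum_{t=1}^T\pi_t(\Y\setminus S_t)$ over these sequences. Its infimum over all learners is $R^\star(T,K)$, and its infimum over deterministic learners is $\Rdet(T,K)$.
\end{definition}

\begin{remark*}
Every $f\in F$ has zero loss, so this loss is also the regret against $\H$. One can instead keep all witnesses correct by replacing $S_t$, for $t\in\Lambda$, with an admissible set containing $y_t$. In all our constructions this can be done so that some hypothesis still has zero loss. Up to an additive $K$, our lower bounds therefore hold in the existence-realizable regime of \citet{shao}, with all but $K$ rounds set-realizable.
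\end{remark*}

\noindent\textbf{The dimension.}
Consider a complete $\Y$-ary tree of depth $n$ with an instance at each internal node and a witness on each edge. A path $\hat y_{1:n}$ determines instances $x_{1:n}$ and witnesses $y_{1:n}$. The tree is $q$-shattered if every path has a target $F$ with $y_t\in F(x_t)\in\S(\Y)$ for all $t$, and $\hat y_t\notin F(x_t)$ for at least $q$ values of $t$. The largest $q$ attained by such a tree is $\PFL_n$. The problem has \emph{PFLdim at most $d$} if $\PFL_n\le d$ for all $n$.

\begin{theorem}[{\citealp[Theorem~6]{shao}}]
\label{thm:shao}
For every problem and every $n\in\N_+$, $\Rdet(n,0)=\PFL_n$.
\end{theorem}

\begin{lemma}[Base Learner]
\label{lem:base}
There is a deterministic learner $\B_n$ that, on every noisy sequence of length at most $n$, makes at most $\PFL_n$ mistakes in the rounds not preceded by a wrong witness.
\end{lemma}
\begin{proof}
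Take an optimal noiseless learner for horizon $n$. Cut the sequence after its first wrong witness, if there is one, and correct that witness. Then repeat the last round until the length is $n$. The result is noiseless, and the predictions in question are unchanged.
\end{proof}

\section{General Label Spaces}

\subsection{A First Example: One Wrong Witness}

Let $\X=\N_+$ and $\Y=\{0,1,2,\dots\}$, let $\S(\Y)$ be unrestricted, and let
\begin{equation}
\label{eq:class}
\H=\{h_a:a\in\Y\},\qquad h_a(x)=a\cdot\mathbf 1\{x\ne a\}.
\end{equation}

\begin{theorem}[Fragility of a One-Mistake Class]
\label{thm:one}
This problem has $\PFL_n=1$ for all $n$. For $1\le K\le T$ and $M>0$, every learner with $R_\A(T,0)\le M$ satisfies
\begin{equation}
\label{eq:tradeoff}
R_\A(T,K)\ge\frac{T-2M}{2}\,\min\Bigl\{1,\frac K{2M}\Bigr\}.
\end{equation}
In particular, $R^\star(T,K)\ge\frac14\sqrt{KT}$.
\end{theorem}
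\begin{proof}
Without noise, predict $0$ until a witness $a\ne0$ appears. This witness proves that $h_a\in F$, so follow $h_a$ from then on. Only the round in which $a$ appears can be a mistake. One mistake can be forced in the first round, so $\PFL_n=1$.

Now fix $\A$ and show $x_t=t$. Call round $t$ \emph{costly} if $\pi_t(0)\ge1/2$. Reveal $T+t$ in costly rounds and $0$ in the others, and let $D$ be the set of costly rounds. We explain this transcript in two ways.

The target $\{h_{T+t}:t\in D\}\cup\{h_t:t\in[T]\setminus D\}$ accepts every witness and rejects $0$ in each costly round. Hence $|D|\le2M$.

Next let $\Lambda$ be a uniformly random subset of $D$ of size $\min\{K,|D|\}$, and take the target $\{h_0\}\cup\{h_{T+t}:t\in D\setminus\Lambda\}$. Only the witnesses in $\Lambda$ are wrong. Each nonzero label is rejected in all rounds with probability at least $\min\{1,K/(2M)\}$. Nonzero labels have mass above $1/2$ in at least $T-2M$ rounds, so averaging over $\Lambda$ gives \eqref{eq:tradeoff}.

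Finally, suppose $R_\A(T,K)<M:=\frac14\sqrt{KT}$. Then $R_\A(T,0)\le M$, and \eqref{eq:tradeoff} gives $R_\A(T,K)\ge\frac T4\min\{1,2\sqrt{K/T}\}\ge M$, a contradiction.
\end{proof}

By \eqref{eq:tradeoff}, any one-mistake learner for this class has regret at least $(T-2)/4$ with one wrong witness. Knowledge of $K$ is also necessary for the optimal rate: a learner with regret $O(\sqrt T)$ for $K=1$ has regret $\Omega(\min\{T,K\sqrt T\})$ for general $K$.

The class of constant functions also has $\PFL_n=1$, and on it, repeating the latest witness makes at most $K+1$ mistakes. So PFLdim does not determine the noisy regret. We next find the best upper bound that it implies.

\subsection{Optimality of Restarting}

For a nondecreasing $\rho:\N_+\to\N_+$ and $\eta>0$, define
\[
\psi_\rho(\eta):=\min_{B\in\N_+}\Bigl\{\frac{\rho(B)}B+\eta(B-1)\Bigr\}.
\]

\begin{theorem}[Restarting Is Optimal at Every Growth Rate]
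\label{thm:restart}
Fix such a $\rho$. For $1\le K\le T$, put $\psi_{\rm det}=\psi_\rho(K/T)$ and $\psi_{\rm rand}=\psi_\rho(K/(2T))$. Every problem with $\PFL_n\le\rho(n)$ for all $n$ satisfies
\[
\Rdet(T,K)\le T\bigl(e^{\psi_{\rm det}}-1\bigr),\qquad R^\star(T,K)\le T\bigl(e^{\psi_{\rm rand}}-1\bigr).
\]
There is one such problem, with countable $\X$ and $\Y$, for which
\[
\Rdet(T,K)\ge T\bigl(1-e^{-\psi_{\rm det}}\bigr),\qquad R^\star(T,K)\ge T\bigl(1-e^{-\psi_{\rm rand}}\bigr)
\]
for all $1\le K\le T$.
\end{theorem}
\begin{proofsketch}
For the upper bounds, restart $\B_B$ every $B$ rounds. Shifting the blocks at random halves the expected damage of a wrong witness.

For the lower bounds, the useful labels are lists of past witnesses. A list is rejected if it contains a wrong witness or if the target has \emph{marked} it. At most $\rho(n)$ of the first $n$ prefixes of any list are marked, so without noise the learner can predict the list of everything it has seen. With noise, long lists are likely to contain a wrong witness and short lists are likely to be marked. We choose the marks so that every length fails with probability at least $1-e^{-\psi_{\rm rand}}$. Against a deterministic learner, we place the wrong witnesses in hindsight. See Appendix~\ref{app:restart}.
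\end{proofsketch}

The regret never exceeds $T$. The worst case is thus always $\Theta(T\min\{1,\psi\})$ for the relevant $\psi$, and it is $(1+o(1))T\psi$ as $\psi\to0$.

\begin{corollary}[Worst-Case Rates]
\label{cor:rates}
Let $1\le K\le T$. Over problems of PFLdim at most $d$, where $d\ge1$,
\[
\sup\Rdet(T,K)=(2+o(1))\sqrt{dKT},\qquad \sup R^\star(T,K)=(\sqrt2+o(1))\sqrt{dKT}
\]
as $dK/T\to0$. Over problems with $\PFL_n\le\lceil n^\alpha\rceil$, where $0\le\alpha<1$, both suprema are $\Theta\bigl(T^{\frac1{2-\alpha}}K^{\frac{1-\alpha}{2-\alpha}}\bigr)$.
\end{corollary}
\begin{proof}
For $\rho\equiv d$, the AM--GM inequality and the choice $B=\lceil\sqrt{d/\eta}\rceil$ give $2\sqrt{d\eta}-\eta\le\psi_\rho(\eta)\le2\sqrt{d\eta}$. For $\rho(n)=\lceil n^\alpha\rceil$ and $\eta\le1$, the two terms balance when $B$ is of order $\eta^{-1/(2-\alpha)}$, so $\psi_\rho(\eta)=\Theta(\eta^{(1-\alpha)/(2-\alpha)})$.
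\end{proof}

In particular, the class \eqref{eq:class} has regret $\Theta(\sqrt{KT})$.

\section{Finite Helly Number}

\subsection{A Horizon-Free Bound}

With a finite Helly number, the predictions of many copies of the base learner can be merged into one label that tolerates a small fraction of corrupted copies. Algorithm~\ref{alg:vote} trains the base learner on a random set $W$ of rounds. It computes the law of $W$ exactly and never samples it, so it is deterministic.

\begin{algorithm}[t]
\caption{Voting over Training Sets}
\label{alg:vote}
Start with $W=\emptyset$. In round $t$, let the random label $a_t$ be the prediction of $\B_T$ at $x_t$ after it has been run on the rounds currently in $W$. Use one of the following rules throughout.
\begin{enumerate}
\item[(a)] \emph{Helly number at most $p$.} Predict a label $\hat y_t$ lying in every admissible $S$ with $\Pr[a_t\in S]>1-1/p$. Add $t$ to $W$ with probability $\theta=1/(2pK)$, independently of the past.
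\item[(b)] \emph{$k$ labels.} Predict a label $\hat y_t$ maximizing $w_t=\Pr[a_t=\hat y_t]$. If $a_t=\hat y_t$, add $t$ to $W$ with probability $\theta/w_t$, where $\theta=1/(2kK)$. Otherwise do not add it.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Horizon-Free Price of Noise]
\label{thm:upper}
Let $K\ge1$. If $\S(\Y)$ has Helly number at most $p$, then $\Rdet(T,K)\le4p^2K\cdot\PFL_T$. If $|\Y|=k$, then $\Rdet(T,K)\le4kK\cdot\PFL_T$.
\end{theorem}
\begin{proofsketch}
Each round enters $W$ with probability $\theta$, so $W$ contains a wrong witness with probability at most $K\theta$. When the algorithm errs, an uncorrupted base learner errs and is trained on that round with probability at least $\theta/(2p)$ under rule (a), and at least $\theta/2$ under rule (b). This event can occur at most $\PFL_T$ times. See Appendix~\ref{app:upper}.
\end{proofsketch}

\subsection{Tightness for Finite Label Spaces}

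The product of dimension and noise is unavoidable even for binary labels.

\begin{theorem}[Lower Bound with $k$ Labels]
\label{thm:labels}
For all $k,d\ge2$ there is a problem with $k$ labels, unrestricted $\S(\Y)$ and PFLdim at most $d$, such that $R^\star(T,K)\ge kdK/12$ whenever $K\ge1$ and $T\ge k^2d^2K$.
\end{theorem}
\begin{proofsketch}
Split the instance space into $\lfloor d/2\rfloor$ regions and run the adversary of Theorem~\ref{thm:one} on each. The learner cannot rely for long on a nonzero label that has been revealed at most $K$ times in the current region. It must therefore go through $(k-1)K$ costly rounds per region. See Appendix~\ref{app:labels}.
\end{proofsketch}

\subsection{Separation between Helly Number and Number of Labels}

A family on $k$ labels has Helly number at most $k$, yet the first bound of Theorem~\ref{thm:upper} is quadratic and the second is linear. The reason is that rule (b) knows which copies are wrong whenever it errs, and trains only those. Rule (a) knows only that a $1/p$ fraction of the copies is wrong. The next theorem shows that no learner avoids the extra factor.

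\begin{theorem}[Quadratic Lower Bound in the Helly Number]
\label{thm:helly}
For all $p,d\ge2$ there is a problem with Helly number at most $p$ and PFLdim at most $d$, such that for every $K\ge1$ and all sufficiently large $T$,
\[
R^\star(T,K)\ge\frac{p^2dK}{600}.
\]
\end{theorem}
\begin{proofsketch}
Start with one label for each training set $W$, and add the labels needed to bring the Helly number down to $p$. A prediction then survives the failure of certain families of training sets, which we call \emph{tolerated}. No $p$ tolerated families cover all training sets.

A learner with bounded regret must eventually tolerate the family of sets that meet $K$ given rounds. About $p/2$ such families cover all sets that meet a group of about $pK/2$ rounds. Classify the remaining training sets by their first element. Talagrand's inequality shows that the failure of a random $O(1/p)$ fraction of these classes defeats the prediction with constant probability. A whole group of rounds thus costs one base mistake, and only in an $O(1/p)$ fraction of the classes. The adversary can therefore afford $\Omega(pd)$ groups. See Appendix~\ref{app:helly}.
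\end{proofsketch}

\section{Conclusion}

PFLdim describes noiseless deterministic learning exactly, but in general it implies no more robustness than restarting provides. With few labels or a finite Helly number it implies a horizon-free bound, and the order of that bound is tight in every parameter. These are worst-case results, and we do not characterize the noisy regret of an individual class. Two quantitative questions also remain. The lower bound of Theorem~\ref{thm:restart} uses a specially built $\S(\Y)$, and we have not determined the dependence on $d$ for unrestricted families with infinitely many labels. The proof of Theorem~\ref{thm:helly} uses an exponentially long horizon, so the transition between $\sqrt{dKT}$ and $p^2dK$ is open.

\appendix

\section{From Target Families to Hypothesis Classes}

Two of our constructions are easier to describe by listing the targets directly. A \emph{target family} is a countable family $\G$ of maps from a countable set $\X$ to nonempty measurable subsets of a space $\Y_0$. Definition~\ref{def:regret} applies to it, with $S_t=G(x_t)$ for one $G\in\G$.

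\begin{lemma}[Embedding]
\label{lem:embed}
Let $\rho$ be nondecreasing. Suppose a deterministic learner for $\G$ makes at most $\rho(n)$ mistakes on noiseless sequences of length $n$, for every $n$. Then there is a problem on $\X$, whose labels are $\Y_0$ and countably many others, such that:
\begin{enumerate}
\item[(i)] $\PFL_n\le\rho(n)$ for all $n$;
\item[(ii)] $R^\star(T,K)$ and $\Rdet(T,K)$ are at least their values for $\G$;
\item[(iii)] if the sets $G(x)$ form a family of Helly number at most $p$, then so does $\S(\Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add a \emph{tag} $(G,i,x)$ for each $G\in\G$, $i\in\N_+$ and $x\in\X$. Let $h_{G,i}(x)=(G,i,x)$, and put
\[
\H=\Y_0^\X\cup\{h_{G,i}\}_{G,i},\qquad \S(\Y)=\bigl\{G(x)\cup\{(G,i,x)\}\bigr\}_{G,i,x}.
\]
Each admissible set has exactly one tag and is determined by it. So if $F(x_1)$ is admissible, then $F$ contains exactly one $h_{G,i}$, and every admissible $F(x_t)$ equals $G(x_t)\cup\{(G,i,x_t)\}$. Conversely, these sets are produced by the target consisting of $h_{G,i}$ and all $f$ with $f(x)\in G(x)$ for every $x$.

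(i) Run the learner for $\G$ until a witness is a tag, and follow the corresponding $h_{G,i}$ afterwards. The mistakes up to and including that round are those made on a noiseless sequence for $\G$, obtained by replacing the tag with an element of $G(x_t)$. Now apply Theorem~\ref{thm:shao}.

(ii) Given a learner $\A$ for the new problem, move its mass on tags to a fixed label in $\Y_0$. This gives a learner $\A'$ for $\G$, which is deterministic if $\A$ is. Fix a $K$-noisy sequence for $G\in\G$. It is $K$-noisy for the target indexed by $(G,i)$, for every $i$, and the predictions of $\A$ do not depend on $i$. Their total mass on tags with index $i$ tends to $0$ as $i\to\infty$. Hence $R_\A(T,K)$ is at least the loss of $\A'$ on this sequence.

(iii) Take admissible sets with empty intersection. We can select at most $p$ of them that have no common point in $\Y_0$. At least two different sets are selected, since each $G(x)$ is nonempty. So they have no common tag either.
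\end{proof}

\section{Proof of the Optimality of Restarting}
\label{app:restart}

We use systematic sampling in the following form.

\begin{lemma}
\label{lem:round}
Let $\beta_j\in[0,1]$ satisfy $\sum_{j\le n}\beta_j\le\rho(n)$ for all $n$, where $\rho$ is integer-valued. There is a random set $J\subseteq\N_+$ with $\Pr[j\in J]=\beta_j$ for all $j$, such that always $|J\cap[n]|\le\rho(n)$ for all $n$.
\end{lemma}
\begin{proof}
Let $b_n=\sum_{j\le n}\beta_j$ and let $U$ be uniform on $[0,1)$. Put $j\in J$ when $\lfloor b_j+U\rfloor>\lfloor b_{j-1}+U\rfloor$. This has probability $\beta_j$, and $|J\cap[n]|=\lfloor b_n+U\rfloor\le\rho(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
We prove the upper bounds, construct the problem, and then prove the two lower bounds.

\medskip\noindent\textbf{Upper bounds.}
Fix $B$ and a residue $u$ modulo $B$. Start a fresh copy of $\B_B$ in round $1$ and in every round $t\equiv u\pmod B$. By Lemma~\ref{lem:base}, each block has at most $\rho(B)$ mistakes, apart from rounds that follow a wrong witness in the same block.

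For $u=1$ there are at most $1+(T-1)/B$ blocks, and each wrong witness is followed by at most $B-1$ rounds of its block. For uniform $u$, the expected number of blocks is $1+(T-1)/B$, and each wrong witness is followed by at most $(B-1)/2$ such rounds in expectation. The randomized learner outputs the average of the $B$ point masses given by the different residues.

Let $\eta=K/T$ in the first case and $\eta=K/(2T)$ in the second, and let $B$ attain $\psi=\psi_\rho(\eta)$. In both cases the regret is at most
\[
\Bigl(1+\frac{T-1}B\Bigr)\rho(B)+\eta T(B-1)=T\psi+\frac{\rho(B)(B-1)}B .
\]
By AM--GM, $\psi^2\ge4\eta\rho(B)(B-1)/B$. Since $\eta\ge1/(2T)$, the regret is at most $T(\psi+\psi^2/2)\le T(e^\psi-1)$.

\medskip\noindent\textbf{Construction.}
Let $\X=\N_+$. There are two kinds of labels in $\Y_0$. A \emph{letter} is a positive integer. A \emph{record} is a finite, possibly empty, list of pairs $(x,v)$ with distinct instances $x$ and arbitrary letters $v$. A record of length $n-1$ has $n$ prefixes, counting itself and the empty record. Call a finite set $\M$ of records \emph{sparse} if, for every $n$, each record of length $n-1$ has at most $\rho(n)$ prefixes in $\M$. For every eventually constant $g:\N_+\to\N_+$ and every sparse $\M$, include the target
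\[
G_{g,\M}(x)=\{g(x)\}\cup\{\text{records outside $\M$ whose pairs all lie on the graph of $g$}\}.
\]

Without noise, the learner acts as follows. If a witness is ever a record, that record is acceptable at all instances, so predict it forever. Until then, answer a repeated instance with its earlier witness. Answer a new instance with the record of all distinct pairs seen so far, in order of arrival. Only predictions of the last kind can be wrong, and only if they lie in $\M$. Over $n$ rounds they are distinct prefixes of one record of length at most $n-1$, so there are at most $\rho(n)$ mistakes. By Lemma~\ref{lem:embed}, it suffices to prove the lower bounds for this target family.

\medskip\noindent\textbf{The transcript.}
Fix a learner and $\varepsilon\in(0,1)$, and from now on let $\eta=K/T$. Show $x_t=t$ and reveal a letter $v_t$ with $\pi_t(v_t)\le\varepsilon$. Each label involves only finitely many letters. After round $T$ we can therefore choose a letter $v^*\notin\{v_1,\dots,v_T\}$ such that the labels involving $v^*$ have mass at most $\varepsilon$ under every $\pi_t$.

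For a set $\Lambda\subseteq[T]$ of size $K$, let $g(t)=v_t$ on $[T]\setminus\Lambda$ and $g=v^*$ elsewhere. The transcript is $K$-noisy for $G_{g,\M}$, for every sparse $\M$. Call a record \emph{genuine} if all its pairs have the form $(t,v_t)$ with $t\in[T]$. There are finitely many genuine records. Outside a set of mass at most $2\varepsilon$ per round, a prediction is correct only if it is a genuine record that avoids the rounds in $\Lambda$ and is not in $\M$. For a deterministic learner the exceptional mass is $0$.

\medskip\noindent\textbf{Randomized lower bound.}
Let $\psi=\psi_\rho(\eta/2)$ and $\beta_j=\min\{1,\max\{0,\psi-\eta(j-1)\}\}$. If exactly $B$ of $\beta_1,\dots,\beta_n$ are positive, then $B\ge1$ and
\[
\sum_{j\le n}\beta_j\le B\Bigl(\psi-\frac\eta2(B-1)\Bigr)\le\rho(B)\le\rho(n).
\]
Draw $J$ from Lemma~\ref{lem:round}. Let $\M$ consist of the genuine records of length $j-1$ for $j\in J$, which is a sparse set. Independently, draw $\Lambda$ uniformly among the $K$-subsets of $[T]$. A genuine record of length $j-1$ is correct with probability at most
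\[
(1-\eta)^{j-1}(1-\beta_j)\le e^{-\psi},
\]
because either $\beta_j=1$ or $\beta_j+\eta(j-1)\ge\psi$. Some choice of $(\Lambda,J)$ thus gives loss at least $T(1-e^{-\psi}-2\varepsilon)$. Let $\varepsilon\to0$.

\medskip\noindent\textbf{Deterministic lower bound.}
For $c\in[T]$, let $\Gamma_c$ be the set of rounds in which the prediction is a genuine record with first pair $(c,v_c)$. These sets are disjoint. Let $\Lambda$ index the $K$ largest of them, and let $B-1$ be the smallest of these $K$ sizes. The rounds of $\bigcup_{c\in\Lambda}\Gamma_c$ are mistakes, and there are at least $K(B-1)$ of them.

Let $\mathcal U$ consist of the empty record and the records predicted in $\bigcup_{c\notin\Lambda}\Gamma_c$. Every correct prediction lies in $\mathcal U$. The \emph{rank} of a member of $\mathcal U$ is the number of its prefixes in $\mathcal U$. Ranks lie in $[B]$, since $|\Gamma_c|\le B-1$ for $c\notin\Lambda$. Put $\beta=\min\{1,\min_{n\le B}\rho(n)/n\}$, and apply Lemma~\ref{lem:round} with $\beta_j=\beta$ for $j\le B$ and $\beta_j=0$ otherwise. Let $\M$ consist of the members of $\mathcal U$ with rank in $J$. For any record of length $n-1$, its prefixes in $\mathcal U$ have distinct ranks in $[n]$, so $\M$ is sparse.

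The expected number of correct predictions is at most $(1-\beta)\,T\,(1-\eta(B-1))$. This is $0$ if $\beta=1$. Otherwise $\beta=\rho(n)/n$ for some $n\le B$, so $\beta+\eta(B-1)\ge\psi_\rho(\eta)$ and the expectation is at most $Te^{-\psi_\rho(\eta)}$.
\end{proof}

\section{Proof of the Horizon-Free Bound}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rule (a) is well defined. By a union bound, any $p$ admissible sets of probability above $1-1/p$ intersect, so all of them do. Rule (b) is well defined because $w_t\ge1/k\ge\theta$.

Fix a $K$-noisy sequence and let $W$ denote the final random set. Under both rules, $\Pr[t\in W]=\theta$ for every $t$, so $\Pr[W\cap\Lambda\ne\emptyset]\le K\theta$. Consider the events
\[
\mathcal E_t=\{\,t\in W,\ \ W\cap[t-1]\cap\Lambda=\emptyset,\ \ a_t\notin S_t\,\}.
\]
Lemma~\ref{lem:base}, applied to the subsequence indexed by $W$, shows that at most $\PFL_T$ of them occur. Thus $\sum_t\Pr[\mathcal E_t]\le\PFL_T$.

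Suppose $\hat y_t\notin S_t$. Under rule (a), this forces $\Pr[a_t\notin S_t]\ge1/p$, and so
\[
\Pr[\mathcal E_t]\ge\theta\Bigl(\frac1p-K\theta\Bigr)=\frac1{4p^2K}.
\]
Under rule (b), $K\theta\le w_t/2$, and so
\[
\Pr[\mathcal E_t]\ge\frac\theta{w_t}(w_t-K\theta)\ge\frac1{4kK}.
\]
Summing over the mistakes gives both bounds.
\end{proof}

\section{Proof of the Lower Bound for Finite Label Spaces}
\label{app:labels}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Let $m=\lfloor d/2\rfloor$, $\X=[m]\times\N_+$ and $\Y=\{0,\dots,k-1\}$. Region $j$ is $\{j\}\times\N_+$. The class $\H$ consists of the functions that are constant on each region, together with those obtained from them by changing one value to $0$.

\medskip\noindent\textbf{Dimension.}
Answer repeated instances with their earlier witness. On new instances of a region, predict $0$ until a witness $c\ne0$ appears in that region, and predict $c$ afterwards. The hypothesis that produced $c$ equals $c$ at all but at most one point of the region. Without noise there are thus at most two mistakes per region, and $\PFL_n\le d$.

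\medskip\noindent\textbf{Lower bound.}
Put $N=m(k-1)K$ and suppose $R:=R_\A(T,K)<N/2$. The adversary visits the regions in order, showing $(j,t)$ in round $t$ while in region $j$. If $\pi_t(0)\ge1/2$, the round is \emph{costly}, and the witness is a nonzero label revealed fewer than $K$ times so far in this region. Otherwise the witness is $0$. A region ends after $(k-1)K$ costly rounds. If all regions end, the remaining rounds show $(m,t)$ with witness $0$ and do not count as costly.

For each $c\ne0$ and each instance $a$ not shown in a costly round, take the function equal to $0$ at $a$ and to $c$ elsewhere. These functions form a target that accepts every witness and rejects $0$ in every costly round. So there are at most $2R<N$ costly rounds, and the last region never ends.

For $j\in[m]$ and $c\ne0$, take as target all functions that are constant on each region and differ from $c$ on region $j$. It rejects only $c$, and only on region $j$, so at most $K$ witnesses are wrong. The total mass on $c$ during region $j$ is therefore at most $R$. Summing over $j$ and $c$ shows that at most $2m(k-1)R$ rounds are not costly. Hence $T<N+m(k-1)N\le k^2d^2K$, contrary to assumption. Thus $R\ge N/2\ge kdK/12$.
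\end{proof}

\section{Proof of the Quadratic Lower Bound}
\label{app:helly}

We use the two-point case of \citet[Theorem~3.1.1]{talagrand}. Let $\xi\in\{0,1\}^n$ have i.i.d.\ coordinates, and let $\mathcal D\subseteq\{0,1\}^n$ have positive probability. Then
\begin{equation}
\label{eq:talagrand}
\E\,2^{f(\xi)}\le\Pr[\xi\in\mathcal D]^{-2},\qquad\text{where } f(\xi)=\min_{y,y'\in\mathcal D}\bigl|\{i:\xi_i\notin\{y_i,y'_i\}\}\bigr| .
\end{equation}

\begin{lemma}[Covering]
\label{lem:cover}
Let $q\in\N_+$, and let $C\subseteq[n]$ contain each element independently with probability $1/q$. Let $\mathcal D$ be a family of subsets of $[n]$ that contains every singleton. If $\Pr[C\in\mathcal D]\ge1/2$, then $[n]$ is a union of at most $4q$ members of $\mathcal D$.
\end{lemma}
\begin{proof}
Identify sets with their indicator vectors. By \eqref{eq:talagrand} and Jensen's inequality, $\E f(C)\le2$. Every set $C$ is covered by two members of $\mathcal D$ and at most $f(C)$ singletons. Color the elements of $[n]$ independently and uniformly with $q$ colors. Each color class has the law of $C$, so covering all the classes uses at most $4q$ members in expectation.
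\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
For $p<8$, apply Theorem~\ref{thm:labels} with $k=p$. Assume now that $p\ge8$. By Lemma~\ref{lem:embed}, it suffices to construct a target family.

\medskip\noindent\textbf{Construction.}
Instances are finite words whose letters are positive integers. A word of length $t-1$ has \emph{level} $t$. Let $\W_t=\{W\subseteq[t]:t\in W\}$. A \emph{plan} $\tau$ consists of a word $v_{1:T}$ of any length $T\ge1$, a set $\Lambda\subseteq[T]$, and families $E_t\subseteq\W_t$ for $t\in[T]$, such that
\begin{equation}
\label{eq:plan}
\bigl|\{t\in W:\ W\cap[t]\in E_t\}\bigr|\le d-1\qquad\text{for every }W\subseteq[T]\setminus\Lambda .
\end{equation}
The instances $v_{1:t-1}$ with $t\in[T]\setminus\Lambda$ are \emph{open} for $\tau$, and all others are \emph{closed}. The \emph{atoms} are the letters, the members of $\bigcup_t\W_t$, and one name $z_\tau$ for each plan. Put
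\[
P_\tau(x)=\begin{cases}\{z_\tau,v_t\}\cup(\W_t\setminus E_t)&\text{if $x$ is open and has level $t$},\\ \{z_\tau\}&\text{if $x$ is closed},\end{cases}
\]
and let $\mathcal P$ be the countable family of all these sets.

A label $\omega\in\Y_0$ is a subfamily of $\mathcal P$ in which any $p$ or fewer members share an atom. For $P\in\mathcal P$, let $\overline P=\{\omega\in\Y_0:P\in\omega\}$. The targets are $G_\tau(x)=\overline{P_\tau(x)}$. We identify an atom $a$ with the label $\{P\in\mathcal P:a\in P\}$, which lies in $\overline P$ exactly when $a\in P$. Give $\Y_0$ the $\sigma$-algebra generated by the sets $\overline P$. Every event below is built from these sets by countable operations.

\medskip\noindent\textbf{Helly number.}
Let $\mathcal Q\subseteq\mathcal P$ satisfy $\bigcap_{P\in\mathcal Q}\overline P=\emptyset$. Then $\mathcal Q$ is not itself a label, so some $p$ or fewer of its members share no atom. No label contains all of those members, so the corresponding sets $\overline P$ have empty intersection.

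\medskip\noindent\textbf{Dimension.}
Consider a noiseless sequence with target $G_\tau$. A witness at $x$ contains $P_\tau(x)$. If it also contains $\{z_{\tau'}\}$, these two sets intersect, and so $\tau'=\tau$. After such a witness, predict $z_\tau$ forever. Every witness at a closed instance is of this kind.

Until then, keep a set $W$ of levels, initially empty. Answer a repeated instance with its earlier witness. If the instance is a proper prefix of an earlier one, predict the letter that follows it there. Otherwise add its level to $W$ and predict $W$.

Before the first closed instance, all instances are prefixes of $v_{1:T}$. The first two rules are then correct, and the third is applied at increasing levels outside $\Lambda$. By \eqref{eq:plan}, it errs at most $d-1$ times. The first closed instance adds at most one mistake, for a total of at most $d$.

\medskip\noindent\textbf{Parameters.}
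Put
\[
q=\lfloor p/8\rfloor,\qquad r=4q-1,\qquad m=q(d-1)\cdot rK,\qquad \phi(n)=n+(n+r)m^2 .
\]
Let $T$ be at least the $m$-th iterate of $\phi$ at $0$. We show that every learner has $R_\A(T,K)\ge m/4$. This suffices, because $q\ge p/15$, $r\ge3q$ and $d-1\ge d/2$ give $m/4\ge p^2dK/600$. Suppose otherwise, and fix $\varepsilon>0$ with $R_\A(T,K)+\varepsilon T<m/4$.

\medskip\noindent\textbf{The transcript.}
In round $t$ the adversary shows $x_t=v_{1:t-1}$ and reveals a letter $v_t$, chosen as follows. For $E\subseteq\W_t$ and a letter $v$, say that a label $\omega$ \emph{accepts} $(E,v)$ if it contains $P_\tau(x_t)$ for some plan $\tau$ in which $x_t$ is open, the $t$-th letter is $v$, and the $t$-th family contains $E$. Say that $\omega$ \emph{tolerates} $E$ if it accepts $(E,v)$ for infinitely many $v$. Otherwise $E$ is \emph{fatal} for $\omega$. Subfamilies of tolerated families are tolerated. Moreover, for every label $\omega$,
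\begin{equation}
\label{eq:nocover}
\W_t\text{ is not a union of $p$ or fewer families tolerated by $\omega$.}
\end{equation}
Indeed, repeat families so that such a cover has exactly $p$ terms, and pair these terms with distinct letters for which they are accepted. The resulting $p$ members of $\omega$ share no letter, no name and no element of $\W_t$, which is impossible.

The set $\W_t$ is finite. So for each $\omega$, only finitely many letters $v$ are accepted together with some fatal family. By bounded convergence, we can choose $v_t$ so that this happens for $v=v_t$ with $\pi_t$-probability at most $\varepsilon$.

This fixes the transcript. Let $u_t(E)$ be the $\pi_t$-probability that $E$ is fatal. Take any plan with word $v_{1:T}$ and $|\Lambda|\le K$. Its wrong witnesses are those in $\Lambda$, and the loss in a round $t\notin\Lambda$ is at least $u_t(E_t)-\varepsilon$. Every such plan therefore satisfies
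\begin{equation}
\label{eq:budget}
\sum_{t\in[T]\setminus\Lambda}u_t(E_t)<\frac m4 .
\end{equation}
We use three kinds of families, always intersected with the relevant $\W_t$:
\[
\Late(n)=\{W:\min W>n\},\quad \First(C)=\{W:\min W\in C\},\quad \Hit(Z)=\{W:W\cap Z\ne\emptyset\}.
\]
In the plans below, any family $E_t$ that is not specified is empty.

\medskip\noindent\textbf{Step 1: the learner cannot keep restarting.}
We claim that there is an $n\ge0$ with $\phi(n)\le T$ and
\begin{equation}
\label{eq:late}
u_t(\Late(n))\le\tfrac14\qquad\text{for all }n<t\le\phi(n).
\end{equation}
Otherwise we find $0=t_0<t_1<\dots<t_m\le T$ with $t_i\le\phi(t_{i-1})$ and $u_{t_i}(\Late(t_{i-1}))>1/4$. Take $\Lambda=\emptyset$ and $E_{t_i}=\Late(t_{i-1})$. Round $t_i$ is counted in \eqref{eq:plan} only if $t_{i-1}<\min W\le t_i$, which holds for at most one $i$. So this is a plan, and it violates \eqref{eq:budget}. Fix $n$ as in the claim. Since $\Late(0)=\W_t$ is always fatal, $n\ge1$.

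\medskip\noindent\textbf{Step 2: selecting rounds in which the learner is cautious.}
For any $\Lambda\subseteq[T]$ of size at most $K$, the families $E_t=\Hit(\Lambda)$ satisfy \eqref{eq:plan}. Hence
\begin{equation}
\label{eq:hit}
\sum_{t\in[T]\setminus\Lambda}u_t(\Hit(\Lambda))<\frac m4 .
\end{equation}
Put $s_0=n$. We select rounds $s_1<\dots<s_m$, divided into $q(d-1)$ consecutive \emph{groups} of $rK$ rounds each. When selecting $s_i$, let $Z_i$ be the set of rounds already selected in its group, and split $Z_i$ into at most $r$ parts of size at most $K$. Let $\mathcal L_i$ consist of these parts and the singletons $\{1\},\dots,\{n\}$. These are at most $n+r$ subsets of $[s_{i-1}]$. By \eqref{eq:hit} and averaging, one of the $(n+r)m$ rounds following $s_{i-1}$ satisfies
\[
\sum_{\Lambda\in\mathcal L_i}u_t(\Hit(\Lambda))\le\tfrac14 .
\]
Select it as $s_i$. All selected rounds lie in $(n,\phi(n)]$. Call a label \emph{cautious} in round $s_i$ if it tolerates $\Late(n)$ and every $\Hit(\Lambda)$ with $\Lambda\in\mathcal L_i$. By \eqref{eq:late} and a union bound, cautious labels have $\pi_{s_i}$-probability at least $1/2$.

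\medskip\noindent\textbf{Step 3: a sparse random family defeats a cautious label.}
Fix a label $\omega$ that is cautious in round $s_i$, and let
\[
\mathcal D=\{C\subseteq[n]:\ \omega\text{ tolerates }\First(C)\setminus\Hit(Z_i)\}.
\]
This family contains every singleton, because $\First(\{c\})\subseteq\Hit(\{c\})$. Suppose $[n]$ were a union of at most $4q$ members $C$ of $\mathcal D$. Then $\W_{s_i}$ would be covered by the corresponding families $\First(C)\setminus\Hit(Z_i)$, the families $\Hit(\Lambda)$ for the parts $\Lambda$ of $Z_i$, and $\Late(n)$. These are at most $4q+r+1\le p$ tolerated families, contradicting \eqref{eq:nocover}.

By Lemma~\ref{lem:cover}, if $C$ contains each element of $[n]$ independently with probability $1/q$, then $\First(C)\setminus\Hit(Z_i)$ is fatal for $\omega$ with probability at least $1/2$. Averaging over $\omega\sim\pi_{s_i}$ gives
\begin{equation}
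\label{eq:quarter}
\E_C\,u_{s_i}\bigl(\First(C)\setminus\Hit(Z_i)\bigr)\ge\tfrac14 .
\end{equation}

\medskip\noindent\textbf{Step 4: one target for all selected rounds.}
Assign $q$ colors to the groups, so that each color has $d-1$ groups. Color the elements of $[n]$ independently and uniformly, and let $C_i$ be the set of elements that have the color of the group of $s_i$. Take
\[
\Lambda=\emptyset,\qquad E_{s_i}=\First(C_i)\setminus\Hit(Z_i)\quad\text{for } i\in[m].
\]
Round $s_i$ is counted in \eqref{eq:plan} only if it is the first element of $W$ in its group, and $\min W$ is an element of $[n]$ with the color of that group. So at most $d-1$ rounds are counted, and every coloring gives a plan. By \eqref{eq:quarter}, some coloring has $\sum_{i=1}^m u_{s_i}(E_{s_i})\ge m/4$. This contradicts \eqref{eq:budget}.
\end{proof}

\end{document}
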